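# A complete graphical criterion for Leave-One-Variable-Out prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leave-One-Variable-Out (LOVO) cross-validation tests a causal graph by predicting $P(X,Y)$ from $P(X,\mathbf Z)$ and $P(Y,\mathbf Z)$. Its graphical predictor adjusts for parents and requires $X$ and $Y$ to be unlinked. We determine exactly when LOVO prediction is generically possible, for every pair of nodes in every acyclic directed mixed graph, when the variables have a common finite number of states. There are three cases. The prediction is unique for almost every Markov distribution; or there are generically finitely many predictions, and more than one on an open set; or every small change of the dependence between $X$ and $Y$ fits the data. A graphical criterion, checkable in polynomial time, tells the cases apart.

For random DAGs with a fixed edge probability, the two marginal graphs already certify a predictor for all but a bounded expected number of pairs. Parent adjustment misses a constant fraction of all pairs.

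## 1 Introduction

The output of a causal discovery algorithm can rarely be compared with a known true graph. This has motivated tests based on the compatibility of several outputs (Faller et al., 2024; Jahn and Janzing, 2026) or on outliers (Orchard et al., 2026). Schkoda et al. (2025) propose to withhold the joint observations of two variables $X,Y$ and to let the causal model predict their relation, building on Tsamardinos et al. (2012). Their main result, Theorem 4, predicts an unlinked pair by

$$P(y\mid x)=\sum_s P(y\mid s)P(s\mid x),\tag{1}$$

where $S$ is the union of the parents. They treat linked pairs only in linear non-Gaussian models and in examples with three nodes.

The same task is known as statistical matching, where one usually assumes (1) or quantifies the remaining uncertainty (D'Orazio et al., 2006; Conti et al., 2021). Kim et al. (2016) replace (1) by an instrumental variable assumption. Lee and Bareinboim (2020) give a sufficient graphical criterion for identification from partially observed distributions. Vinci et al. (2019) and Keret et al. (2026) recover undirected graphs from overlapping sets of variables. To our knowledge, no necessary and sufficient criterion for the *generic* identification of $P(X,Y)$ has been published.

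We give such a criterion. It shows that an edge between $X$ and $Y$ is usually no obstacle, and that prediction can succeed even when neither a separating set nor an instrument exists.

**Structure of the paper:** Section 2 defines the prediction problem. Section 3 constructs two predictors and states the criterion. Section 4 turns to marginal graphs and random DAGs. The appendix contains the proofs.

**Notation and technical assumptions:** $G$ is an acyclic directed mixed graph (ADMG) on $\mathbf W=\{X,Y\}\cup\mathbf Z$, in which a directed and a bidirected edge may join the same nodes. All variables take values in $\mathbb Z_d$, where $d\ge2$. We write $H=\{X,Y\}$ and $h=(x,y)$. Every node is its own ancestor. A *sink* of a set $T$ has no child in $T$, and $T-V$ is $T$ without the node or set $V$. The marginal on $T$ is $P_T$, and $e_i$ denotes a unit vector. A vector is *centered* if its entries sum to zero.

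## 2 Building blocks for LOVO identifiability

Like Schkoda et al., we assume that the joint distribution is Markov to $G$, that is, m-separation implies conditional independence. Let $\mathcal M$ be the set of strictly positive Markov distributions. It is a smooth manifold (Lemma 8), and "almost every" refers to Lebesgue measure in its coordinates.

We say that $Q\in\mathcal M$ *matches* $P$ if $Q(X,\mathbf Z)=P(X,\mathbf Z)$ and $Q(Y,\mathbf Z)=P(Y,\mathbf Z)$. The set of LOVO predictions is

$$\Pi(P)=\{Q(X,Y): Q\text{ matches }P\}.$$

If it is finite, one can cross-validate $G$ by the distance of the withheld table from $\Pi(P)$.

Let $T$ be an ancestral set. Its *districts* are the bidirected components of the induced subgraph on $T$. The *family* of a district $D$ is $D\cup\mathrm{pa}(D)$. The *augmented graph* $U_T$ joins two nodes if they share a family. Equivalently, they are connected within $T$ by a *collider path*, a path whose inner nodes are all colliders. For DAGs, $U_T$ is the moral graph. We use "adjacent" for augmented graphs and "linked" for $G$. The neighbors of $V$ in $U_T$ form the set $N_T(V)$, and $N_T[V]=N_T(V)\cup\{V\}$.

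Let $\mathcal T$ consist of the ancestral sets containing $H$, and put $\langle W_1,\dots,W_k\rangle=\mathrm{an}(X,Y,W_1,\dots,W_k)$.

**Definition 1 (twins and gaps).** The nodes $X,Y$ are *twins* if $N_T[X]=N_T[Y]$ for all $T\in\mathcal T$. For twins we define the following.

- The *blanket* in $T$ is $\mathrm{bl}(T)=N_T[X]-H$.
- A *gap of $T$* is an unordered pair of distinct nodes in $\mathrm{bl}(T)$ that are nonadjacent in $U_T$. A *gap* is a gap of some $T\in\mathcal T$.
- A gap $\{A,B\}$ is *tight* if every $W\in\mathrm{bl}\langle A,B\rangle$ satisfies $W\in\mathrm{bl}\langle W\rangle$.

## 3 Constructing LOVO predictors beyond adjustment

### 3.1 Three small examples

For $X\to Y\to A$, we have $P(a,x)=\sum_yP(a\mid y)P(x,y)$, so a matrix inversion recovers $P(X,Y)$. For $X\to Y\leftarrow A$, no such equation is available. Both observations are in Appendix A of Schkoda et al.

A third behavior appears in the DAG $G_0$ with edges $X\to Y$ and from both $X,Y$ to both $A,B$. Each matrix $M_{xy}=(P(x,y,a,b))_{a,b}$ has rank one, and we observe $\sum_yM_{xy}$ and $\sum_xM_{xy}$. This gives $d^2(2d-1)$ equations in as many unknowns. The solution need not be unique. If matrices $R_x$ average to the identity, then the arrays

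$$e_ye_y^\top R_x\qquad\text{and}\qquad R_xe_ye_y^\top\tag{2}$$

have the same sums over $x$ and over $y$.

### 3.2 LOVO prediction via inversion and intersection

The first predictor extends the three-node inversion. It is related to instrumental matching (Kim et al., 2016) and to effect restoration (Kuroki and Pearl, 2014).

**Lemma 2 (LOVO via inversion).** Suppose $N_T[X]\ne N_T[Y]$ for some $T\in\mathcal T$. If $X,Y$ are nonadjacent in $U_T$, then (1) holds with $S=T-H$. Otherwise, up to exchanging $X$ and $Y$, some $B\in\mathbf Z$ is adjacent to $Y$ but not to $X$. With $S=T-H-B$, almost every $P$ then satisfies

$$P(x,y)=\sum_{s,b}\big(\Gamma_s^{-1}\big)_{yb}\,P(b,x,s),\qquad\text{where }(\Gamma_s)_{by}=P(b\mid y,s).\tag{3}$$

For twins, a *fork* consists of two gaps $\{A,B\}\ne\{A',B\}$ of the same set $T$. Fix a value $r$ of $T-H-\{A,A',B\}$. Let $M_{xy}$ be the matrix $P(x,y,a,a',b,r)$ with rows $(a,a')$ and columns $b$.

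**Lemma 3 (LOVO via intersection).** Given a fork, for almost every $P$ the column spaces of $\sum_{y'}M_{xy'}$ and $\sum_{x'}M_{x'y}$ intersect in the line spanned by $P(A,A'\mid x,y,r)$. Moreover, $\Pi(P)=\{P(X,Y)\}$.

### 3.3 The complete criterion

Definition 1 refers to all ancestral sets, but few of them need to be inspected.

**Lemma 4 (three nodes suffice).** The sets $\langle W_1,\dots,W_k\rangle$ with $k\le3$ suffice to decide whether $X,Y$ are twins and, if so, whether they have no gap, one gap, or at least two.

**Theorem 5 (complete criterion for LOVO prediction).** Let $G$ be any ADMG and $d\ge2$.

1. If $X,Y$ are twins without a gap, then for every $P\in\mathcal M$, the set $\Pi(P)$ contains all tables near $P(X,Y)$ with margins $P(X)$ and $P(Y)$.
2. If $X,Y$ are twins with exactly one gap, and this gap is tight, then $\Pi(P)$ is finite for almost every $P$. It has at least two elements on a nonempty open subset of $\mathcal M$.
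3. In all other cases, $\Pi(P)=\{P(X,Y)\}$ for almost every $P$.

Which case applies can be decided in time polynomial in $|\mathbf W|$.

In none of the following graphs can $X$ and $Y$ be m-separated.

| No. | Graph | Structure | Prediction |
|---|---|---|---|
| 1 | $X\to Y\leftarrow A$ | twins, no gap | continuum |
| 2 | $X\to C\to D\to Y$, $C\leftrightarrow Y$ | twins, no gap | continuum |
| 3 | No. 2 with $Y\to A$ | not twins | unique |
| 4 | $G_0$ | one gap, tight | finitely many |
| 5 | $G_0$ with $A\to C\to B$ | one gap, not tight | unique |
| 6 | $G_0$ with a third common child | three gaps | unique |

No. 2 also shows that, for ADMGs, Theorem 4 of Schkoda et al. needs the parents to m-separate $X$ and $Y$. This does not follow from each parent edge being unconfounded. Take independent fair bits $X,U$ and set $C=D=X\oplus U$ and $Y=D\oplus U$. Then $Y=X$, whereas adjusting for $D$ predicts independence.

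## 4 LOVO prediction from the marginal graphs

Theorem 5 concerns a given joint graph. In cross-validation, one often has only its marginalizations $G_X$ on $(X,\mathbf Z)$ and $G_Y$ on $(Y,\mathbf Z)$. The following sufficient condition avoids deciding whether $X$ and $Y$ are linked.

**Proposition 6 (certifying inversion).** Let $G$ be a DAG. Suppose $B$ is a child of $X$ in $G_X$, and no directed edge joins $B$ and $Y$ in $G_Y$. Then (3), with $X$ and $Y$ exchanged and $S=\mathrm{pa}_{G_Y}(B)\cup\mathrm{pa}_{G_Y}(Y)$, holds for almost every $P$.

**Corollary 7 (random DAGs).** Order $n$ nodes and insert each forward edge independently with probability $p\in(0,1)$. The expected number of pairs to which Proposition 6 applies in neither order is at most $(p(1-p))^{-2}$, for every $n$.

By comparison, parent adjustment must abstain on all linked pairs, whose expected number is $p\binom n2$.

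## 5 Conclusions

We have replaced a sufficient condition for LOVO prediction by an exact one, which covers linked and confounded pairs and restricts the mechanisms only through the Markov property. The classification is a population result for a given joint graph and equal finite state spaces. Hidden-variable models can obey further constraints (Evans, 2018), which we do not use. Exact criteria for those models, for unequal state spaces, and in terms of $G_X,G_Y$ alone are not settled here.

## References

- E. Allman, C. Matias, J. Rhodes (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* 37.
- L. Chiantini, G. Ottaviani (2012). On generic identifiability of 3-tensors of small rank. *SIAM J. Matrix Anal. Appl.* 33.
- P. L. Conti, D. Marella, P. Vicard, V. Vitale (2021). Multivariate statistical matching using graphical modeling. *Int. J. Approx. Reason.* 130.
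- M. D'Orazio, M. Di Zio, M. Scanu (2006). Statistical matching for categorical data: displaying uncertainty and using logical constraints. *J. Off. Stat.* 22.
- L. van den Dries (1998). *Tame Topology and O-minimal Structures.* Cambridge University Press.
- R. Evans (2018). Margins of discrete Bayesian networks. *Ann. Statist.* 46.
- R. Evans, T. Richardson (2014). Markovian acyclic directed mixed graphs for discrete data. *Ann. Statist.* 42.
- P. Faller, L. C. Vankadara, A. Mastakouri, F. Locatello, D. Janzing (2024). Self-compatibility: evaluating causal discovery without ground truth. *AISTATS.*
- E. Jahn, D. Janzing (2026). Evaluating bivariate causal statements based on mutual compatibility. arXiv:2606.00278.
- N. Keret, A. Taeb, A. Shojaie (2026). Integrating multi-source local information for global undirected graph reconstruction via integer programming. arXiv:2610.38729.
- J. K. Kim, E. Berg, T. Park (2016). Statistical matching using fractional imputation. *Survey Methodology* 42.
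- M. Kuroki, J. Pearl (2014). Measurement bias and effect restoration in causal inference. *Biometrika* 101.
- S. Lauritzen (1996). *Graphical Models.* Clarendon Press.
- S. Lee, E. Bareinboim (2020). Causal effect identifiability under partial-observability. *ICML.*
- C. Meek (1995). Strong completeness and faithfulness in Bayesian networks. *UAI.*
- W. R. Orchard, P. Faller, D. Janzing (2026). Falsifying causal graphs with outlier events. arXiv:2607.12145.
- T. Richardson (2003). Markov properties for acyclic directed mixed graphs. *Scand. J. Statist.* 30.
- D. Schkoda, P. Faller, P. Blöbaum, D. Janzing (2025). Cross-validating causal discovery via Leave-One-Variable-Out. *CLeaR.* arXiv:2411.05625.
- I. Tsamardinos, S. Triantafillou, V. Lagani (2012). Towards integrative causal analysis of heterogeneous data sets and studies. *JMLR* 13.
- G. Vinci, G. Dasarathy, G. Allen (2019). Graph quilting: graphical model selection from partially observed covariances. arXiv:1912.05573.

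## Appendix A. Tools

The following facts about ancestral sets follow directly from the definition of families.

- **(G1)** If $T\subseteq T'$, then $U_T$ is a subgraph of $U_{T'}$.
- **(G2)** If $V$ is a sink of $T$, then $N_T[V]$ is the family of its district, hence a clique. Two sinks are adjacent exactly when they share a district.
- **(G3)** If $V$ is a sink of $T$ and $W\in T-N_T[V]$, then $N_{T-V}[W]=N_T[W]$.

Suppose $X,Y$ are twins and $T$ has a gap. By (G2), neither $X$ nor $Y$ is a sink. By (G1) and (G3), deleting a sink outside $\mathrm{bl}(T)$ preserves the blanket and all gaps. Repeating this *reduces* $T$ to a set whose sinks all lie in the blanket.

Richardson (2003) shows that m-separation of $A,B$ given $C$ is separation in $U_{\mathrm{an}(A\cup B\cup C)}$, and that the global and ordered local Markov properties agree. Together with the Hammersley–Clifford theorem (Lauritzen, 1996), this shows that a positive $P$ lies in $\mathcal M$ exactly when either of the following holds.

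- **(M1)** For every ancestral $T$, the marginal $P_T$ is a product of functions on cliques of $U_T$.
- **(M2)** For a fixed topological order and every ancestral $T$ with last node $V$, the conditional $P(v\mid T-V)$ depends only on $N_T[V]$.

We also use standard facts on semialgebraic sets (van den Dries, 1998). Such a set is null exactly when it has lower dimension, and then its closure is null too. It is finite if it is discrete. Semialgebraic maps do not increase dimension, and they preserve it if their fibers are finite. A semialgebraic family of nonempty sets over an open set has a semialgebraic selection, which is $C^1$ on a dense open subset.

Write $\mathcal M_T$ for the model of the induced subgraph on an ancestral set $T$. The next lemma uses the coordinates of Evans and Richardson (2014). We include a proof because their statement is for binary variables.

**Lemma 8 (coordinates).** Each $\mathcal M_T$ is diffeomorphic to an open semialgebraic subset of a Euclidean space, by maps that are rational in both directions. Marginalization to an ancestral subset is a coordinate projection.

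*Proof.* We build the ancestral marginals in order of size. Suppose consistent positive distributions, factorizing as in (M1), are given on all proper ancestral subsets of $T$. Let $K$ be the set of sinks of $T$.

Suppose first that $K$ lies in one district, with family $F$. Then $P_T$ factorizes exactly when $P(k\mid T-K)$ depends only on $F$. The margins $P(K-V\mid T-K)$, $V\in K$, are already fixed and depend only on $F$. By inclusion–exclusion, a table with these margins is determined by its entries at those $k$ without a zero component, and these entries are free. They are the new coordinates.

Otherwise, take sinks $V,V'$ in different districts. Then $P_T=P_{T-V}P_{T-V'}/P_{T-V-V'}$ is forced. This equals $P_{T-V}\,P(v\mid N_T(V))$, so it factorizes, and it has the right marginals on $T-V$ and $T-V'$. By symmetry, any further sink $V''$ may be assumed to lie outside the district of $V$. Summing over it gives $P_{T-V-V''}\,P(v\mid N_T(V))=P_{T-V''}$. No new coordinate arises.

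Positivity at each step is an open semialgebraic condition. ∎

Consequently, a rational function that is nonzero at one point of the model is nonzero almost everywhere. This is the usual route to generic identifiability (Allman et al., 2009). Our test points put all dependence on paths, as in completeness proofs for d-separation (Meek, 1995). Let $\phi(k)=d\,1[k=0]-1$ on $\mathbb Z_d$. For a path $\pi$, let $\phi_\pi=\phi(\sum_{V\in\pi}v)$.

**Lemma 9 (path distributions).** For node-disjoint collider paths $\pi_i$ in $T$ and $0\le\varepsilon<1$, the distribution proportional to $\prod_i(1+\varepsilon\phi_{\pi_i})$ lies in $\mathcal M_T$. If $L\subseteq T$ contains a collider path from $V$ to $V'$, then for almost every $P$ the matrix $(P(v,v',r))_{v,v'}$ is invertible for every value $r$ of $L-V-V'$.

*Proof.* A marginal retains exactly the factors whose paths it contains entirely. The nodes of such a path form a clique, so (M1) holds. For a single path and $\varepsilon>0$, the matrix is proportional to $(1-\varepsilon)\mathbf 1\mathbf 1^\top+\varepsilon dI$ up to a column permutation, and hence is invertible. ∎

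For $T\in\mathcal T$, let $E_T$ denote conditional expectation under $P$ given $T-H$.

**Lemma 10 (changing the dependence).** Let $X,Y$ be twins and $P\in\mathcal M$. Let $\delta(h,\mathbf z)$ sum to zero over $x$ and over $y$, and suppose $Q=P+\delta(h,\mathbf z)P(\mathbf z)$ is positive. Assume that $E_T\delta(h,\cdot)$ depends only on $\mathrm{bl}(T)$, for all $h$ and $T\in\mathcal T$. Then $Q$ has the leave-one-out marginals of $P$. It factorizes as in (M1) on every ancestral set, except possibly those with a gap.

*Proof.* If $T$ misses $X$ or $Y$, then $Q_T=P_T$. Otherwise

$$Q_T/P_T=1+E_T\delta(h,\cdot)\big/P(h\mid\mathrm{bl}(T)).\tag{4}$$

This is a function on $H\cup\mathrm{bl}(T)$, which is a clique if $T$ has no gap. ∎

## Appendix B. Proofs

### B.1 Proof of Lemma 2

In the first case, $X\perp Y\mid S$. In the second, $B\perp X\mid Y,S$, so $P(b,x,s)=\sum_yP(b\mid y,s)P(x,y,s)$. By Lemma 9 with $L=T$, the matrix $(P(b,y,x,s))_{b,y}$ is invertible for almost every $P$. Normalizing its columns gives $\Gamma_s$. ∎

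### B.2 Proof of Lemma 3

Since $B$ is adjacent to neither $A$ nor $A'$, we have $M_{xy}=u_{xy}v_{xy}^\top$, with $u_{xy}(a,a')=P(a,a'\mid x,y,r)$ and $v_{xy}(b)=P(x,y,b,r)$. By Lemma 9, for almost every $P$ each family $(v_{xy})_y$ and each family $(v_{xy})_x$ is a basis.

Fix $(x_0,y_0)$. We claim that the $2d-1$ vectors $u_{xy}$ with $x=x_0$ or $y=y_0$ are linearly independent for almost every $P$.

Let $\pi$ be a shortest collider path in $T$ between $\{A,A'\}$ and $H$. By symmetry, assume it joins $A$ to $Y$, so it avoids $A'$ and $X$. Let $\pi'$ be a collider path in $T$ from $A'$ to $X$. Neither path contains $B$. By Lemmas 8 and 9, both $\phi_\pi$ and $\phi_{\pi'}$ are tangent to $\mathcal M_T$ at the uniform distribution. Hence the model contains a curve along which

$$d^2u_h=\mathbf 1+\varepsilon w_h+O(\varepsilon^2),$$

where $w_h$ is $\phi_\pi+\phi_{\pi'}$ viewed as a function of $(a,a')$. Both $w_h$ and the remainder are centered. After scaling centered vectors by $1/\varepsilon$, it suffices to show that the corresponding vectors $\mathbf 1+w_h$ are independent.

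Suppose $\sum_h\lambda_h(\mathbf 1+w_h)=0$, with $\lambda$ supported on these $2d-1$ cells. Summing over $a'$ removes $\phi_{\pi'}$ and gives $\sum_x\lambda_{xy}=0$ for every $y$. Thus $\lambda$ is supported on $y=y_0$ and has sum zero. What remains is $\sum_x\lambda_{xy_0}(1+\phi_{\pi'})=0$, and varying $a'$ gives $\lambda=0$. This proves the claim.

The two column spaces are therefore the $d$-dimensional spans of $(u_{xy'})_{y'}$ and $(u_{x'y})_{x'}$, which meet in $\mathbb Ru_{xy}$. A matching $Q$ writes each of the two rank-$d$ sums with $d$ terms $u'v'^\top$. Its vector $u'_{xy}$ thus lies in both spaces, and normalization gives $u'_{xy}=u_{xy}$. Independence of $(u_{xy})_y$ then gives $v'_{xy}=v_{xy}$. ∎

### B.3 Proof of Lemma 4

Suppose $N_T[X]\neq N_T[Y]$. If $X,Y$ are nonadjacent, they are also nonadjacent in $\langle\,\rangle=\mathrm{an}(H)$. Otherwise let $B$ be adjacent to $Y$, say, but not to $X$. On a collider path from $Y$ to $B$, let $C$ be the first node outside $\langle\,\rangle$, or $C=B$ if there is none. Then $C$ is adjacent to $Y$ in $\langle C\rangle$.

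It is not adjacent to $X$ there. For $C=B$, this is (G1). Otherwise $C$ is an inner node of the path and a sink of $\langle C\rangle$. The family of its district in $T$ contains $N_{\langle C\rangle}[C]$ and $B$, so it cannot contain $X$.

Now let $X,Y$ be twins, and let $T$ be a reduced set with a gap and at least four sinks. We find a sink $V$ such that $T-V$ has at least two gaps. If all sinks lie in different districts, any $V$ works by (G2) and (G3).

Otherwise take a district $D$ with at least two sinks. Among these, let $V$ have the longest shortest collider path to $X$. The other sinks in $D$ stay in the blanket, because their shortest paths avoid $V$. The sinks outside $D$ stay by (G3). Since $N_T[V]$ is a clique and $T$ has a gap, there is some $A\in\mathrm{bl}(T)-N_T[V]$, and it stays too. In $T-V$, each remaining sink in $D$ forms a gap with $A$, and each sink outside $D$ forms a gap with a remaining sink in $D$. These gaps cover at least three nodes, so there are at least two.

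Alternately deleting and reducing, we reach a set with at most three sinks and at least two gaps. Hence the sets in the lemma display either all gaps or at least two. ∎

### B.4 The shape of a gap

Throughout this subsection, $X,Y$ are twins and there is no fork.

**Lemma 11 (plain and crossed gaps).** Let $\{A,B\}$ be a gap of $T'$. Then it is a gap of $T=\langle A,B\rangle$, and $\mathrm{bl}(T)=\mathrm{bl}(T')$. Put $S=\mathrm{bl}(T)-A-B$. Up to exchanging $A$ and $B$, the node $B$ is a sink of $T$ with $N_T(B)=H\cup S$, and the gap has one of two forms.

- *Plain:* $\mathrm{an}(B)\supseteq T-A$ and $N_{\mathrm{an}(B)}(B)=H\cup S$.
- *Crossed:* $A$ is a sink too. Put $T^-=T-A-B$, and let $K$ be the set of sinks of $T^-$ that are not parents of $B$. Then $K$ is contained in $S$ and in the district of $B$ in $T$, and at least one of the following holds:
  - (a) $T^-$ has a gap;
  - (b) some $C\in S-K$ lies outside $\mathrm{bl}(T^-)$;
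  - (c) some $C\in K$ lies outside $\mathrm{bl}(T^-)$, and $H\subseteq N_{\mathrm{an}(B)}(B)$.

*Proof.* Reduce $T'$. By (G2), a sink other than $A,B$ would be nonadjacent to one of them, which gives a fork. So the reduced set is $T$, and its sinks are among $A,B$. If $B$ is a sink, the clique $N_T[B]$ lies in $N_T[X]$, and the absence of forks gives $N_T(B)=H\cup S$. The same applies to $A$.

If there is only one sink, call it $B$. The gap is then plain. Otherwise, let $K_B$ and $K_A$ be the sets of sinks of $T^-$ that are not parents of $B$ and of $A$, respectively. If one of them is empty, say $K_B$, the gap is plain by (G3). So assume both are nonempty.

Let $D_A\ne D_B$ be the districts of $A,B$ in $T$. A node of $K_B$ has $A$ as its only child in $T$. It therefore lies in $N_T(A)=N_T(B)$, and since it has no child in $D_B$, it belongs to $D_B$. Thus $K_B\subseteq D_B\cap\mathrm{pa}(A)$, and likewise $K_A\subseteq D_A\cap\mathrm{pa}(B)$. Both sets lie in $H\cup S$. By (G2), no node of $K_A$ is adjacent in $T^-$ to a node of $K_B$.

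If both sets avoid $H$, pick one node from each. Either they form a gap of $T^-$, which is (a), or one of them lies outside $\mathrm{bl}(T^-)$. By symmetry it is the one in $K_A$, which is (b).

Otherwise assume by symmetry that $Y\in K_A$. The nodes of $K_B$ are nonadjacent to $Y$ in $T^-$, so $K_B\subseteq S-\mathrm{bl}(T^-)$. Suppose $X\notin\mathrm{an}(B)$. Since $Y\to B$ and $Y$ is a sink of $T^-$, the nodes $X,Y$ are both sinks of $\langle\,\rangle$, and $X,B$ are both sinks of $\langle B\rangle$. Each of these pairs is adjacent by the twin property, so each shares a district. This gives $Y\in D_B$, contradicting $Y\in D_A$. Hence $\mathrm{an}(B)=\langle B\rangle$, and there $B$ is adjacent to $Y$ and to its twin $X$. This is (c). ∎

Fix a gap with this notation. Since $A\perp B\mid H,S$, each *slice*

$$M^s(P)=(M_h)_h,\qquad M_h=(P(h,a,b,s))_{a,b},$$

lies in the manifold $\mathcal R$ of arrays of $d^2$ rank-one matrices. Let $\Phi$ be the linear map sending an array to its sums over $x$ and over $y$. Both $\mathcal R$ and the range of $\Phi$ have dimension $d^2(2d-1)$. Call $M\in\mathcal R$ *regular* if $\Phi$ is injective on the tangent space at $M$. In that case, $\Phi$ restricted to $\mathcal R$ is a local diffeomorphism at $M$.

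Fix a centered vector $\chi\in\mathbb R^d$ without zero entries. Also fix a *weight* $\gamma$, which is either the constant $1$, or $\chi(w)/P(w,l)$ for some $W\in S\cup\{A\}$ and $L\subseteq(S\cup\{A\})-W$. For each $s$, it is a vector $\gamma^s$ indexed by $a$, without zero entries. Matching distributions have the same weight.

Let $M^s=(u_hv_h^\top)_h$ be regular. Given $h$ and $\xi\in\mathbb R^d$, consider the array with $\xi\chi^\top$ in cell $h$ and zeros elsewhere. Let $\dot M$ be the unique tangent vector at $M^s$ with the same image under $\Phi$, and put

$$J^s_h(\xi)=\big((\gamma^s)^\top\dot M_{h'}\mathbf 1\big)_{h'}.$$

For $\xi=u_h$ the array is itself tangent, so $J^s_h(u_h)=0$. Call a distribution *sensitive* if all its slices are regular and $\ker J^s_h=\mathbb Ru_h$ for all $h,s$.

**Lemma 12 (finiteness and sensitivity).** For almost every $P\in\mathcal M_T$, only finitely many $Q\in\mathcal M_T$ match $P$, and all of them are sensitive.

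*Proof.* *Two disjoint paths.* Within $T$, a collider path starting at $A$ avoids $B$, and vice versa. Two such paths, one from $A$ and one from $B$, share no inner node, since $A,B$ would then share a family.

Say that a node *reaches* a twin if a collider path joins them and avoids the other twin. Each of $A,B$ reaches a twin, by a shortest path to $H$. Each twin is reached by $A$ or $B$, since otherwise the other twin would be a shared inner node. So, up to exchanging $X,Y$, there are disjoint collider paths from $A$ to $X$ and from $B$ to $Y$. Their inner nodes lie in $S$.

*A sensitive point.* Take the distribution of Lemma 9 for these paths. Its marginal on $T-H$ is uniform, so $\gamma$ does not depend on $\varepsilon$. As $\varepsilon\to1$, each slice tends to a multiple of $(e_xe_y^\top)_{xy}$, after relabeling the states of $A$ and $B$.

At this limit, $\dot M$ is tangent exactly when, for all $i,j$, the table $(\dot M_{xy}(i,j))_{x,y}$ vanishes outside row $i$ and column $j$. Such a table is determined by its margins, so the limit is regular. For the array with $\xi\chi^\top$ in cell $(x,y)$, this table is $\xi_i\chi_j(e_xe_j^\top+e_ie_y^\top-e_ie_j^\top)$. Since $\chi$ is centered,

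$$J^s_{xy}(\xi)=\sum_i\gamma^s_i\,\xi_i\,(e_x-e_i)\chi^\top .$$

The kernel is $\mathbb Re_x$. Regularity and the inequality $\operatorname{rank}J^s_h\ge d-1$ are open conditions, so the distribution is sensitive for $\varepsilon$ near $1$.

*All matching points.* Sensitivity is expressed by the nonvanishing of rational determinants. Hence the semialgebraic set $\Sigma$ of insensitive distributions has dimension less than $\dim\mathcal M_T$. Let $\mu$ send a distribution to its two leave-one-out marginals. Because $Q_T=Q(h\mid a,b,s)\,Q_{T-H}$, regularity of the slices makes $\mu$ locally injective outside $\Sigma$. Its fibers there are discrete, hence finite. Therefore $\mu^{-1}(\mu(\Sigma))-\Sigma$ has dimension at most $\dim\Sigma$. Every $P$ outside the null set $\mu^{-1}(\mu(\Sigma))$ has the stated property. ∎

### B.5 Proof of Theorem 5, parts 1 and 3

The running time follows from Lemma 4 and the definition of tightness. Part 1 is Lemma 10 with a small $\delta$ that depends only on $h$.

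For part 3, Lemmas 2 and 3 leave the case of twins that have a gap but no fork. We differentiate a hypothetical second solution, an idea familiar from tensor identifiability (Chiantini and Ottaviani, 2012).

**Setup.** In each case below we choose a gap with $A,B,S,T$ as in Lemma 11, a weight $\gamma$, and an ancestral set $T^*\supseteq T$ in which $B$ is a sink. Unless stated otherwise, $\gamma=1$ and $T^*=T$.

Suppose part 3 fails. By Lemma 8, uniqueness then fails on a non-null subset of $\mathcal M_{T^*}$. Semialgebraic selection gives a $C^1$ map $P\mapsto Q$ on a nonempty open set, such that $Q$ matches $P$ and $Q_H\ne P_H$. We shrink this set so that the conclusions of Lemma 9, and of Lemma 12 for all gaps and weights, hold on it. Fix $P$ in this set and define

$$u_h^s=(P(h,a,s))_a,\qquad j(h,s)=J^s_h(u^s_h),$$

where $J^s_h$ is computed **at $Q$**.

It suffices to prove $j=0$. Indeed, sensitivity of $Q$ then makes $(Q(h,a,s))_a$ proportional to $u^s_h$. A collider path from $A$ to $Y$ lies in $H\cup S\cup\{A\}$, so $(u^s_{xy})_y$ is a basis by Lemma 9. The sums over $y$ agree under $P$ and $Q$, so all proportionality factors equal $1$. This gives $Q_H=P_H$, a contradiction.

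**Perturbations.** For a function $\ell(h,s)$ and small $t$, define $P_t$ by keeping $P_{T^*-B}$ and setting

$$P_t(b\mid T^*-B)=P(b\mid T^*-B)+t\,\chi(b)\,\ell(h,s).$$

Apply (M2) with $B$ last. It shows that $P_t\in\mathcal M_{T^*}$ if $E[\ell\mid T'-B]$ depends only on $N_{T'}(B)$ for every ancestral $T'\subseteq T^*$ containing $B$. We call such $\ell$ *admissible*, and use two kinds.

(i) Every function of $N_{\mathrm{an}(B)}(B)$ is admissible, by (G1). For a plain gap, this includes every $\ell(h,s)$.

(ii) For a crossed gap with $T^*=T$, the function $\ell=\theta(h,s)/P(h,s)$ is admissible if $\theta$ sums to zero over each variable in $K$. To see this, first let $T'\supseteq K$. Then $T'\supseteq T-A$, and $N_{T'}(B)=H\cup S$ by (G3). If instead $T'$ misses some $C\in K$, it also misses its child $A$, so $T'-B\subseteq T^--C$. Since $C$ lies in the district of $B$, we have $N_{T^-}[C]\subseteq H\cup S$. Hence

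$$E[\ell\mid T^--C]=\sum_c\theta(h,s)\big/P\big((H\cup S)-C\big)=0.$$

For admissible $\ell$, let $Q_t$ be the selected match of $P_t$. Cell $h$ of $M^s(P_t)$ has derivative $\ell(h,s)u^s_h\chi^\top$, and $\gamma$ does not depend on $t$. Differentiating $\Phi(M^s(Q_t))=\Phi(M^s(P_t))$ gives

$$\frac{d}{dt}\Big|_{t=0}\Big(\sum_a\gamma^s_a\,Q_t(h',a,s)\Big)_{h'}=\sum_h\ell(h,s)\,j(h,s).\tag{5}$$

**Case 1: some gap is crossed.** Use this gap. Fix $h_0$ and put $\theta_0=1[h=h_0]\prod_{V\in K}\chi(v)$.

In case (a), let $\{C,C'\}$ be a gap of $T^-$. The marginal of $P_t$ on $\langle C,C'\rangle$ is constant in $t$. That of $Q_t$ is continuous and lies in a finite set by Lemma 12, so it is constant too. By Lemma 11, $\langle C,C'\rangle$ and $T^-$ have the same blanket. Hence $Q_t(h\mid T^--H)$ is constant, and so is $Q_t(h,s)$. Equation (5) with $\theta=\theta_0$ gives $j(h_0,s)=0$ for all $s$.

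In cases (b) and (c), we have $\mathrm{bl}(T^-)\subseteq S-C$, so $Q_t(h\mid s)$ does not depend on $c$. By (5), for every admissible $\ell$,

$$\sum_h\ell(h,s)\,j(h,s)/P(s)\quad\text{does not depend on }c.\tag{6}$$

In case (b), take $\theta=\theta_0\,1[c=c_0]$. The expression in (6) vanishes for $c\ne c_0$, hence also for $c=c_0$. Since $h_0$ and $c_0$ are arbitrary, $j=0$.

In case (c), the function $\ell=1[h=h_0]$ is admissible by (i). So $j(h_0,s)/P(s)$ does not depend on $c$. Taking $\theta=\theta_0$ shows that its product with $\chi(c)/P(h_0,s)$ does not depend on $c$ either. Since $\chi$ takes both signs, $j=0$.

**Case 2: all gaps are plain, and there are at least two.** Take two of them, with data $(A,B,T)$ and $(A',B',T')$. We claim that $B\notin T'$ or $B'\notin T$. Suppose that neither holds.

If $B\ne B'$, then $B\notin\mathrm{an}(B')$, because $B$ is a sink of $T$ and $B'\in T$. So $B=A'$, and symmetrically $B'=A$. The gaps then coincide, a contradiction.

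If $B=B'$, its districts in $T$ and in $T'$ both equal its district in $\mathrm{an}(B)$. The same then holds in $T\cup T'$. There, $B$ is adjacent to neither $A$ nor $A'$, which gives a fork. This proves the claim.

So assume $B\notin T'$, and take $T^*=T\cup T'$. The marginal of $P_t$ on $T'$ is constant. By Lemma 12 and continuity, $Q_t(h)$ is constant as well. Summing (5) over $s$ gives $\sum_{h,s}\ell(h,s)j(h,s)=0$ for every $\ell$. Hence $j=0$.

**Case 3: the only gap is plain and not tight.** Choose $W\in\mathrm{bl}(T)$ outside $L=\mathrm{bl}\langle W\rangle$. Plainness gives $B\in\mathrm{bl}\langle B\rangle$, so $W\ne B$. Since $B$ is a sink of $T$, we get $B\notin\langle W\rangle$ and $L\subseteq(S\cup\{A\})-W$. Use the weight $\gamma=\chi(w)/P(w,l)$. Because $H\perp W\mid L$ under $Q_t$,

$$\sum_{a,s}\gamma^s_a\,Q_t(h,a,s)=\sum_{w,l}\chi(w)\,Q_t(h\mid l)=0.$$

Summing (5) over $s$ gives $j=0$ as in Case 2. This proves part 3. ∎

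### B.6 Proof of Theorem 5, part 2

Let $\{A,B\}$ be the only gap, and let it be tight. There is no fork, so finiteness follows from Lemma 12. The gap is plain: (a) would give a second gap, while (b) and (c) contradict tightness because $\langle C\rangle\subseteq T^-$. We construct a second solution on $T=\langle A,B\rangle$ and extend it by the following lemma.

**Lemma 13 (extension).** For every function $f$ of $\mathrm{bl}(T)$, there is a function $\tilde f$ of $\mathbf Z$ such that $E_T\tilde f=f$, and $E_{T'}\tilde f$ depends only on $\mathrm{bl}(T')$ for all $T'\in\mathcal T$. The map $f\mapsto\tilde f$ is linear, with norm bounded in terms of $G$, $d$ and a lower bound on $P$.

*Proof.* We construct functions $f_{T'}$ of $\mathrm{bl}(T')$ such that $f_T=f$ and $E_{T'-V}f_{T'}=f_{T'-V}$ for every sink $V\notin H$ of $T'$. Then $\tilde f=f_{\mathbf W}$ has the stated properties.

Let $I\subseteq\mathrm{bl}(T')$ be a set of sinks of $T'$. By (G2), all neighbors of $I\cup H$ lie in $H\cup\mathrm{bl}(T')$. Hence

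$$P(I\mid T'-H-I)\text{ depends only on }\mathrm{bl}(T').\tag{7}$$

For $T'\subseteq T$, set $f_{T'}=E_{T'}f$. Tightness and (G1) give $\mathrm{bl}(T')=\mathrm{bl}(T)\cap T'$. Delete sinks one at a time, starting from $T$. Deleting a sink outside the blanket leaves the function unchanged, and for a sink inside the blanket we use (7). So $f_{T'}$ depends only on $\mathrm{bl}(T')$.

For $T'\not\subseteq T$, we proceed by induction on size. Suppose first that some sink $V$ lies outside $H\cup\mathrm{bl}(T')$. Set $f_{T'}=f_{T'-V}$, and let $V'\notin H$ be another sink. The function $f_{T'-V'}$ does not depend on $v$, so it equals $f_{T'-V-V'}$. Also

$$E_{T'-V'}f_{T'-V}=E_{T'-V-V'}f_{T'-V}=f_{T'-V-V'}.$$

The first equality holds by (7) if $V'\in\mathrm{bl}(T')$, and otherwise because $f_{T'-V}$ does not depend on $v'$. This is the required consistency.

In the remaining case, the sinks outside $H$ form a nonempty set $K\subseteq\mathrm{bl}(T')$. Define

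$$f_{T'}\,P_{T'-H}=\sum_{\emptyset\ne I\subseteq K}(-1)^{|I|+1}d^{-|I|}\,f_{T'-I}\,P_{T'-H-I}.$$

By (7), $f_{T'}$ depends only on $\mathrm{bl}(T')$. When we sum over a variable $V\in K$, the terms for $I$ and $I\cup\{V\}$ cancel for every nonempty $I\not\ni V$. Only $f_{T'-V}P_{T'-H-V}$ remains, as required. All steps are linear and have bounded coefficients. ∎

**Two arrays with equal sums.** Let $\pi$ be a shortest collider path in $T$ from $A$ to $H$. By symmetry, assume it ends in $Y$. It avoids $X$ and $B$, and its inner nodes lie in $S$. Define

$$\Gamma_{ay}=\frac{1+\phi(a+y)/2}{d},\qquad g_x=\mathrm{diag}(1,\dots,d)\,(e_x-\mathbf 1/d),\qquad R_x=I+\varepsilon g_x\chi^\top .$$

The matrix $\Gamma$ is positive and invertible, and its columns sum to one. The vectors $g_x$ sum to zero and span a hyperplane containing no $e_y$. Moreover, $\mathbf 1^\top g_x\ne0$ for some $x$.

Define $P^\varepsilon$ as follows. On $T-B$, it is proportional to $1+\phi_\pi/2$. Given $T-B$, the variable $B$ has distribution $\Gamma R_x^\top e_y$, which is a positive probability vector for small $\varepsilon$. The variables outside $T$ are independent and uniform. By Lemma 9, plainness and (M2), we have $P^\varepsilon\in\mathcal M$.

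Write $M$ for the slice of $P^\varepsilon$ at $s=0$. With $\kappa=d^{-2-|S|}$, this slice and a second array $M'$ are

$$M_{xy}=\kappa\,\Gamma e_ye_y^\top R_x\Gamma^\top,\qquad M'_{xy}=\kappa\,\Gamma R_xe_ye_y^\top\Gamma^\top .$$

As in (2), $\Phi(M')=\Phi(M)$. Furthermore, $M'-M=O(\varepsilon)$, and

$$\mathbf 1^\top(M'_{xy}-M_{xy})\mathbf 1=\kappa\,\varepsilon\,(\mathbf 1^\top g_x)\,\chi(y),\tag{8}$$

which is not identically zero for $\varepsilon>0$.

**The array $M'$ is regular.** We may drop $\kappa$ and $\Gamma$. The cells are then $u_{xy}e_y^\top$ with $u_{xy}=e_y+\varepsilon\chi(y)g_x$. For fixed $y$, the span of $(u_{xy})_x$ contains $e_y$ and all $g_x$, so these vectors form a basis. A tangent vector has cells $\alpha_{xy}e_y^\top+u_{xy}\beta_{xy}^\top$ with $\beta_{xy}(y)=0$. If its sums over $x$ vanish, the columns other than $y$ give $\beta=0$. If its sums over $y$ vanish too, then $\alpha=0$.

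**An open set of ambiguous distributions.** By the inverse function theorem, every $P\in\mathcal M$ near $P^\varepsilon$ has an array $M'(P)\in\mathcal R$ near $M'$ with $\Phi(M'(P))=\Phi(M^0(P))$. Put

$$f_h(a,b,s)=1[s=0]\;\frac{\big(M'(P)-M^0(P)\big)_h(a,b)}{P(a,b,s)},\qquad\delta(h,\cdot)=\tilde f_h .$$

By linearity, $\delta$ sums to zero over $x$ and over $y$. As $\varepsilon\to0$, the distributions $P^\varepsilon$ stay bounded away from zero. So for small $\varepsilon>0$ and all $P$ close enough to $P^\varepsilon$, the distribution $Q=P+\delta\,P(\mathbf z)$ is positive.

By Lemma 10, it remains to check (M1) on the sets $T'$ with a gap. By Lemma 11, these contain $T$ and have the same blanket, so $E_{T'}\tilde f_h=f_h$. The ratio (4) therefore equals $1$ for $s\ne0$, and equals $M'(P)_h(a,b)/M^0(P)_h(a,b)$ for $s=0$. Both matrices are positive and have rank one. The ratio is thus a product of a function on $H\cup S\cup\{A\}$ and a function on $H\cup S\cup\{B\}$. Both sets are cliques, because $\{A,B\}$ is the only gap.

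Hence $Q$ matches $P$. By (8) and continuity, $Q_H\ne P_H$. ∎

### B.7 Proofs of Proposition 6 and Corollary 7

An edge between $B$ and $Y$ in $G$ would survive in $G_Y$, so there is none. The edge $X\to B$ of $G_X$ therefore cannot come from $X\to Y\to B$, and it belongs to $G$.

The set $S\cup\{X\}$ contains the parents of $B$ and $Y$ in $G$, and it lies in $\mathrm{an}(B,Y)-B-Y$. One of $B,Y$ is a sink of $\mathrm{an}(B,Y)$, and its neighbors there are its parents. Hence $B\perp Y\mid X,S$, which gives $P(b,y,s)=\sum_xP(b\mid x,s)P(x,y,s)$. By Lemma 9, applied to the edge $X\to B$, these systems are invertible for almost every $P$. This proves the proposition.

For the corollary, let $X$ precede $Y$, and let $m$ nodes follow $X$. Each of the $m-1$ later nodes $B\ne Y$ is, independently with probability $q=p(1-p)$, a child of $X$ that is not linked to $Y$. Since $X$ precedes both $B$ and $Y$, marginalizing it creates no directed edge between them. So any such $B$ satisfies the hypothesis of Proposition 6. The expected number of pairs without such a node is at most $\sum_{m\ge1}m(1-q)^{m-1}=q^{-2}$. ∎
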